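\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\h}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\G}{\Gamma}
\newcommand{\Th}{\Theta}
\newcommand{\D}{\Delta}
\newcommand{\e}{\varepsilon}
\newcommand{\bw}{\mathbf w}
\newcommand{\bv}{\mathbf v}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Time-Consistent Solutions of Mean-Field Linear-Quadratic Problems in Hilbert Spaces\\ --- The Sharp Modulus of Continuity}
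\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear-quadratic problem is studied for conditional mean-field stochastic evolution equations in Hilbert spaces. The coefficients are deterministic and, apart from a semigroup generator, bounded and continuous. The weights are continuous, satisfy the standard positivity conditions, and depend on the initial time. In finite dimensions, Yong constructed a closed-loop equilibrium for weights that are monotone in the initial time. Here it is shown that, for a concave modulus $\omega$, the equilibrium Riccati system is globally solvable for all problems whose weights have modulus $\omega$ in the initial time if and only if
\[
\int_0^1\Big(1+\int_r^1\frac{\omega(\rho)}{\rho^{3/2}}\,d\rho\Big)^{-2}\frac{dr}r=\infty .
\]
Thus H\"older continuity of order greater than $1/2$ suffices, while order $1/2$ permits blow-up in infinite dimensions. Global solvability is also proved for monotone weights plus a H\"older perturbation of order greater than $1/2$, which contains Yong's theorem. Under either sufficient condition, the multi-person games converge in operator norm at a sharp rate, with constants independent of the dimension.
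\end{abstract}

\section{Introduction.}

Let $W(\cdot)$ be a scalar Brownian motion on a complete probability space, let $\{\mathcal F_t\}$ be its augmented filtration, and write $\E_t=\E[\,\cdot\,|\mathcal F_t]$. Let $H$ and $U$ be real separable Hilbert spaces, and let $\cA$ generate a $C_0$-semigroup on $H$. We are concerned with the controlled equation
\begin{equation}\label{state}
\left\{\begin{aligned}
dX&=\big\{\cA X+AX+\bar A\,\E_t[X]+Bu+\bar B\,\E_t[u]\big\}ds\\
&\quad+\big\{CX+\bar C\,\E_t[X]+Du+\bar D\,\E_t[u]\big\}dW(s),\qquad s\in[t,T],\\
X(t)&=x,
\end{aligned}\right.
\end{equation}
whose coefficients $A,\bar A,\dots,\bar D$ are deterministic bounded operators depending on $s$. The cost is
\begin{equation}\label{cost}
\begin{aligned}
J(t;X,u)=\E_t\Big\{\int_t^T&\big[\ip{Q(s,t)X}{X}+\ip{\bar Q(s,t)\E_t[X]}{\E_t[X]}\\
&+\ip{R(s,t)u}{u}+\ip{\bar R(s,t)\E_t[u]}{\E_t[u]}\big]ds\\
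&+\ip{G(t)X(T)}{X(T)}+\ip{\bar G(t)\E_t[X(T)]}{\E_t[X(T)]}\Big\}.
\end{aligned}
\end{equation}
Minimizing \eqref{cost} over square-integrable progressively measurable controls is called Problem (MF-LQ). Both the weights and the conditioning change with $t$, so a control that is optimal today is in general abandoned tomorrow. Following Strotz \cite{Strotz} and Pollak \cite{Pollak}, one looks instead for an equilibrium among the successive decision makers.

For $H=\R^n$, $U=\R^m$ and $\cA=0$, Yong \cite[Theorem 4.5]{Yong} obtained a closed-loop equilibrium as the limit of multi-person differential games and described it by a nonlocal Riccati system. Besides continuity and positivity, he assumed that the weights are nondecreasing in $t$. This assumption supplies the a priori bound on which the proof rests. The game construction was carried over to stochastic evolution equations without mean-field terms by Dou and L\"u \cite{DouLu}, and to mean-field games in Hilbert spaces by Qian \cite{Qian}. Ma and Wang \cite{MaWang} gave a direct proof for the equation without mean-field terms, again under monotonicity. Open-loop equilibria form a different notion, for which see \cite{HJZ}. On an infinite horizon, time-invariant linear equilibria may fail to exist when the discount decays slowly \cite{CLW}.

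To see what may go wrong without monotonicity, let us look at a discrete caricature.

\begin{example}
The state is $x=(x_0,\dots,x_N)$, initially $(1,0,\dots,0)$. Player $k\in\{1,\dots,N\}$ may reset $x_k$ free of charge, and pays $|x|^2+2\e x_0x_k$ at the end. She chooses $x_k=-\e$, so the final state has $|x|^2=1+N\e^2$, although the weights of any two players differ only by $O(\e)$. If the players share a unit time interval and the weights are $\alpha$-H\"older in time, then $\e\approx N^{-\alpha}$ is allowed. The loss is unbounded when $\alpha<1/2$.
\end{example}

The purpose of this paper is to find the exact regularity in $t$ that excludes such an accumulation. A \emph{modulus} is a continuous nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. The relevant condition is
\begin{equation}\label{O}
\sum_{j=0}^\infty\frac1{\Omega_j^2}=\infty,\qquad\text{where}\quad \Omega_j=1+\sum_{l=0}^j2^{l/2}\omega(2^{-l}).
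\end{equation}
By the monotonicity of $\omega$, this is equivalent to the integral condition in the abstract. Under the continuity and positivity hypotheses (H1)--(H2) of Section 3, we prove the following.

(i) Yong's theorem holds in Hilbert spaces if the weights have a modulus in $t$ satisfying \eqref{O}. It also holds if they are monotone up to a H\"older perturbation of order $\alpha>1/2$.

(ii) In both cases the games converge at a sharp rate, and all constants are independent of the dimension.

(iii) For every concave modulus violating \eqref{O}, there is a deterministic problem in $\ell^2$, with weights of that modulus, which has no closed-loop equilibrium strategy.

We know of no earlier determination of this threshold in infinite dimensions. Statement (iii) also rules out dimension-independent bounds. It does not assert blow-up in any fixed finite dimension.

Several ingredients are borrowed. The games and their Lyapunov equations are Yong's. We use the fact that, for a fixed strategy, a change of the evaluation time changes the weights but not the state; this is also the starting point of L\"u, Ma and Wang \cite{LMW} for equilibrium HJB equations. Lemma \ref{chain} combines a dyadic form of Young's estimate for Stieltjes sums \cite{Young} with the Rademacher--Menshov decomposition. The path in Lemma \ref{path} is modelled on the extremal functions for embeddings of $L^2$-modulus classes (cf.\ \cite{Ulyanov}), and its scales are selected by a device akin to frequency envelopes \cite{Tao}. Deducing convergence of discrete equilibria from a given continuous one is the usual stability argument; see \cite{Desmettre} for a nonlinear instance.

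Section 2 contains preliminaries, including the Hilbert space inequality behind our estimate. The main results are stated in Section 3. The Riccati system is solved in Section 4, the games are solved in Section 5, and their convergence is proved in Section 6. Section 7 shows that \eqref{O} is necessary.

\section{Preliminaries.}

We write $|\cdot|$ for the norms of $H$ and $U$, $\|\cdot\|$ for operator norms, and $\mathbb S(H)$ for the bounded self-adjoint operators on $H$. An operator-valued function on a compact interval is \emph{of class $\cC$} if it and its adjoint are strongly continuous. Such functions are bounded. The class is stable under products, uniform limits and uniformly bounded inverses.

Evolution equations are understood in the mild sense \cite{DZ}. For operator-valued functions we write $\partial P=\dot P+\cA^*P+P\cA$, and $\partial P+F=0$ on $[a,b]$ means
\[
P(s)=e^{(b-s)\cA^*}P(b)e^{(b-s)\cA}+\int_s^be^{(r-s)\cA^*}F(r)e^{(r-s)\cA}dr,
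\]
with a strong integral. The next facts are standard.

\begin{proposition}\label{ito}
Let $F$ be self-adjoint and of class $\cC$ on $[a,b]$, and let $P(b)\in\mathbb S(H)$.

{\rm(i)} Suppose $\partial P+F=0$ and $dX=(\cA X+f)ds+g\,dW$, with $X(a),f,g$ adapted and square-integrable. Then for $t\le a$,
\[
\E_t\ip{PX}{X}\Big|_a^b=\E_t\int_a^b\big[2\ip{PX}{f}+\ip{Pg}{g}-\ip{FX}{X}\big]ds.
\]

{\rm(ii)} If $A_1,C_1$ are of class $\cC$, then $\partial P+PA_1+A_1^*P+C_1^*PC_1+F=0$ has a unique solution of class $\cC$ with the given terminal value. It is self-adjoint, and it is nonnegative if $F$ and $P(b)$ are.
\end{proposition}

\begin{proof}
For fixed $r$, the process $Y(s)=e^{(r-s)\cA}X(s)$ satisfies $dY=e^{(r-s)\cA}(f\,ds+g\,dW)$ on $[a,r]$. Apply It\^o's formula to $\ip{F(r)Y}{Y}$ and integrate in $r$. Adding the same identity for $P(b)$ with $r=b$ gives (i). In (ii), existence and uniqueness follow by Picard iteration. The sign follows from (i) with $f=A_1X$, $g=C_1X$.
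\end{proof}

A sequence whose increments are orthogonal to its past has nondecreasing norm. The following lemma says that a version of this survives when the inner product changes from step to step.

\begin{lemma}\label{chain}
Let $Z$ be a Hilbert space, $n=2^J$ and $0\le\mu\le1/8$. Let $P_k=M_k+V_k$, $0\le k\le n$, where $M_k,V_k\in\mathbb S(Z)$ satisfy
\[
I=M_0\le M_1\le\dots\le M_n\le(1+\mu^2)I,\qquad V_0=0,
\]
and $\|V_k-V_l\|\le\e_j$ whenever $|k-l|\le2^{J-j}$, $0\le j\le J$. Put $g_j=(1+8\mu)^j$ and assume
\begin{equation}\label{sigma}
\sigma:=\sum_{j=0}^J2^{j/2}g_j\e_j\le\frac1{72}.
\end{equation}
If $z_0,\dots,z_n\in Z$ satisfy
\begin{equation}\label{orth}
|\ip{P_kz_i}{z_{k+1}-z_k}|\le\rho^2/n,\qquad0\le i\le k<n,
\end{equation}
then $\|z_0\|^2\le8\|z_n\|^2+16\rho^2$.
\end{lemma}

\begin{proof}
Note that $\frac12I\le P_k\le2I$. Let $\cD_j$ be the set of the $2^j$ dyadic intervals $[p,q]\subseteq[0,n]$ of length $2^{J-j}$. Put
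\[
d_k=z_{k+1}-z_k,\quad m=\max_k\|z_k\|,\quad S_j^2=\sum_{[p,q]\in\cD_j}\|z_q-z_p\|^2,\quad S=\max_j\frac{S_j}{g_j}.
\]
For integers $p<q$, let $y$ be either the sequence $z$ or the sequence $z-z_p$. Expanding $\ip{P_ky_{k+1}}{y_{k+1}}$ and using \eqref{orth}, we get
\begin{equation}\label{id}
\begin{aligned}
\ip{P_qy_q}{y_q}-\ip{P_py_p}{y_p}={}&\sum_{k=p}^{q-1}\big[\ip{P_kd_k}{d_k}+\ip{(M_{k+1}-M_k)y_{k+1}}{y_{k+1}}\big]\\
&+Y(p,q;y)+e,
\end{aligned}
\end{equation}
where $|e|\le4\rho^2(q-p)/n$ and $Y(p,q;y)=\sum_{k=p}^{q-1}\ip{(V_{k+1}-V_k)y_{k+1}}{y_{k+1}}$.

\emph{Step 1. The sums $Y$.} Put $\Xi(p',q')=\ip{(V_{q'}-V_{p'})y_{q'}}{y_{q'}}$. If $[p',q']\in\cD_{l-1}$ has midpoint $r$, then, since $\|y_k\|\le2m$,
\[
|\Xi(p',r)+\Xi(r,q')-\Xi(p',q')|=|\ip{(V_r-V_{p'})(y_r-y_{q'})}{y_r+y_{q'}}|\le4m\e_l\|z_{q'}-z_r\|.
\]
By the Cauchy--Schwarz inequality, these bounds add up to at most $4m\e_l2^{l/2}g_lS$ over $\cD_{l-1}$. For a dyadic interval $[p,q]$, the sum $Y(p,q;y)$ is obtained from $\Xi(p,q)$ by repeated bisection. If $y=z-z_p$ and $[p,q]\in\cD_j$, then $|\Xi(p,q)|\le2m\e_j\|z_q-z_p\|$. Hence
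\begin{equation}\label{Y1}
\sum_{[p,q]\in\cD_j}|Y(p,q;z-z_p)|\le4\sigma mS.
\end{equation}
If $y=z$, then $|\Xi(p,q)|\le\e_jm^2$. Each $[k,n]$ is a union of nonoverlapping dyadic intervals, at most one of each length. Therefore
\begin{equation}\label{Y2}
|Y(k,n;z)|\le\sigma m^2+4\sigma mS.
\end{equation}

\emph{Step 2. The size of $z$.} Let $\beta=2\|z_n\|^2+4\rho^2+\sigma m^2+4\sigma mS$. The terms in square brackets in \eqref{id} are nonnegative. So \eqref{id} on $[k,n]$ with $y=z$, together with \eqref{Y2}, gives
\begin{equation}\label{beta}
m^2\le2\beta,\qquad\sum_{k=0}^{n-1}\big[\ip{P_kd_k}{d_k}+\ip{(M_{k+1}-M_k)z_{k+1}}{z_{k+1}}\big]\le\beta.
\end{equation}

\emph{Step 3. The increments of $z$.} Let $\theta_j^2=\sum_{[p,q]\in\cD_j}\ip{(M_q-M_p)z_p}{z_p}$. Sum \eqref{id} with $y=z-z_p$ over $\cD_j$. Using \eqref{Y1}, \eqref{beta} and $\ip{M(x-x')}{x-x'}\le2\ip{Mx}{x}+2\ip{Mx'}{x'}$ for $M\ge0$, we obtain
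\[
\tfrac12S_j^2\le3\beta+2\theta_j^2.
\]
For $[p,q]\in\cD_j$, the vector $z_p$ differs from the value of $z$ at the left end of the parent interval either by zero or by the increment over the left sibling. Minkowski's inequality gives $\theta_j\le\theta_{j-1}+\mu S_j$. Also $\theta_0\le\mu m$. Thus
\[
\theta_j\le\mu m+\mu S\sum_{l=1}^jg_l\le\frac m8+\frac{g_jS}4 .
\]
It follows that $S\le\sqrt{6\beta}+m/4+S/2$, and so $S\le6\sqrt\beta$ by \eqref{beta}. Consequently $\sigma m^2+4\sigma mS\le36\sigma\beta\le\beta/2$. This gives $\beta\le4\|z_n\|^2+8\rho^2$, and $\|z_0\|^2\le2\beta$ completes the proof.
\end{proof}

\section{Time-Consistent Equilibrium Solutions.}

A hat denotes the sum of a coefficient or weight and its barred partner: $\h A=A+\bar A$, $\h Q=Q+\bar Q$, and so on. Let $\mathbb W$ be the Banach space of sextuples $(Q,\h Q,R,\h R,G,\h G)$ with
\[
Q,\h Q\in C([0,T];\mathbb S(H)),\qquad R,\h R\in C([0,T];\mathbb S(U)),\qquad G,\h G\in\mathbb S(H).
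\]
It is normed by the largest of the six supremum norms and ordered componentwise. The weights in use at time $t$ form the element
\[
\bw(t)=\big(Q(\cdot,t),\h Q(\cdot,t),R(\cdot,t),\h R(\cdot,t),G(t),\h G(t)\big).
\]
Only $t\le s$ matters in \eqref{cost}. Weights given on that triangle are extended by $Q(s,t)=Q(s,s)$ for $t>s$, and likewise for the others. This preserves continuity, signs, monotonicity in $t$ and moduli in $t$. Our hypotheses are as follows.

\medskip
\noindent{\bf(H1)} $A,\bar A,C,\bar C\in C([0,T];\cL(H))$ and $B,\bar B,D,\bar D\in C([0,T];\cL(U,H))$.

\medskip
\noindent{\bf(H2)} $\bw\in C([0,T];\mathbb W)$, $Q,\h Q,G,\h G\ge0$, and $R,\h R\ge\delta I$ for some $\delta>0$.

\medskip
\noindent{\bf(H3)$'$} One of the following holds:

(a) $\|\bw(t)-\bw(t')\|\le\omega(|t-t'|)$ for a modulus $\omega$ satisfying \eqref{O};

(b) $\bw=\bw^0+\bw^1$, where $\bw^0:[0,T]\to\mathbb W$ is continuous and nondecreasing, and $\bw^1$ is H\"older continuous of some order $\alpha>1/2$.

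\medskip
The hypothesis (H3) of \cite{Yong} is case (b) with $\bw^1=0$. We write
\[
\omega_*(r)=\sup_{|t-t'|\le r}\|\bw(t)-\bw(t')\|.
\]
Until the end of Section 6, the letters $K,K_0,K_1,\dots$ and $c$ denote positive constants depending only on $T$, $\delta$, $\sup_{s\le T}\|e^{s\cA}\|$, the supremum norms of the coefficients and weights, and the moduli in (H3)$'$. They do not otherwise depend on $H$ and $U$.

For a gain $\Th$ with values in $\cL(H,U)$, put
\[
\cL_\Th(P,P')=P(\h A-\h B\Th)+(\h A-\h B\Th)^*P+(\h C-\h D\Th)^*P'(\h C-\h D\Th).
\]
The Riccati equation system consists of the following equations in $s$, with parameter $t$,
\begin{equation}\label{lyap}
\left\{\begin{aligned}
&\partial\G+\cL_\Th(\G,\G)+Q(s,t)+\Th^*R(s,t)\Th=0,&&\G(T,t)=G(t),\\
&\partial\h\G+\cL_\Th(\h\G,\G)+\h Q(s,t)+\Th^*\h R(s,t)\Th=0,&&\h\G(T,t)=\h G(t),
\end{aligned}\right.
\end{equation}
coupled through
\begin{equation}\label{gain}
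\Th(s)=\big[\h R(s,s)+\h D^*\G(s,s)\h D\big]^{-1}\big[\h B^*\h\G(s,s)+\h D^*\G(s,s)\h C\big].
\end{equation}
Our $\Th$ is the gain called $\h\Th$ in \cite{Yong}. (In the arXiv statement of Theorem 4.5 there, the hat is missing in the last term of the first equation; the derivation and the special cases have the form above.) Any $\Th$ of class $\cC$ on $[a,T]$ determines $\G$ and $\h\G$ through the linear equations \eqref{lyap}. We call $\Th$ a \emph{solution on $[a,T]$} if \eqref{gain} holds there. A solution has a companion gain
\begin{equation}\label{psi}
\Psi(s)=\big[R(s,s)+D^*\G(s,s)D\big]^{-1}\big[B^*\G(s,s)+D^*\G(s,s)C\big].
\end{equation}

\begin{definition}
Let $\D=\{0=t_0<\dots<t_N=T\}$ be a partition with mesh $\|\D\|$. A \emph{$\D$-strategy} is a pair $(\Psi^\D,\Th^\D)$ of gains, each agreeing on every $[t_k,t_{k+1})$ with a function of class $\cC$ on $[t_k,t_{k+1}]$. The last subinterval is taken closed. On $[t_k,t_{k+1})$ the state follows \eqref{state} with $t=t_k$, and the strategy prescribes
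\[
u=-\Psi^\D\big(X-\E_{t_k}[X]\big)-\Th^\D\E_{t_k}[X].
\]
Player $k$ starts from a square-integrable $\mathcal F_{t_k}$-measurable state $\xi$ and chooses the control on $[t_k,t_{k+1})$. The later players follow the strategy, and player $k$ pays $J(t_k;X,u)$.

The strategy is a \emph{closed-loop $\D$-equilibrium strategy} if the prescribed control is optimal for every $k$ and $\xi$. A pair of class $\cC$ is a \emph{closed-loop equilibrium strategy} if it is the limit, as $\|\D\|\to0$, of closed-loop $\D$-equilibrium strategies, in operator norm and uniformly on $[0,T]$.
\end{definition}

This is Definition 4.4 of \cite{Yong}, with optimality required from every state and not only along the equilibrium path. We can now state the main results.

\begin{theorem}\label{main}
Let {\rm(H1)}, {\rm(H2)} and {\rm(H3)$'$} hold.

{\rm(i)} System \eqref{lyap}--\eqref{gain} has a unique solution on $[0,T]$, and $0\le\G,\h\G\le KI$.

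{\rm(ii)} Every partition has a closed-loop $\D$-equilibrium strategy $(\Psi^\D,\Th^\D)$, given by \eqref{dgain} below. Any two such strategies generate the same state-control pairs. The equilibrium cost of player $k$ has the form $\ip{\h\G_k(t_k)\xi}{\xi}$.

{\rm(iii)} If $\|\D\|+\omega_*(\|\D\|)\le c$, then
\begin{equation}\label{rate}
\begin{aligned}
\sup_s\big(\|\Psi^\D(s)-\Psi(s)\|+\|\Th^\D(s)-\Th(s)\|\big)&+\max_k\|\h\G_k(t_k)-\h\G(t_k,t_k)\|\\
&\le K\big(\|\D\|+\omega_*(\|\D\|)\big).
\end{aligned}
\end{equation}
Hence $(\Psi,\Th)$ is a closed-loop equilibrium strategy. The equilibrium pair is given by
\begin{equation}\label{closed}
dX^*=(\cA+\h A-\h B\Th)X^*ds+(\h C-\h D\Th)X^*dW,\qquad u^*=-\Th X^*,
\end{equation}
and its cost from $X^*(t)=x$ is $\ip{\h\G(t,t)x}{x}$. The pairs $(X^\D,u^\D)$ and $(X^*,u^*)$ starting from $x$ at time $0$ satisfy
\begin{equation}\label{rate2}
\sup_s\E\big[|X^\D(s)-X^*(s)|^2+|u^\D(s)-u^*(s)|^2\big]\le K\big(\|\D\|+\omega_*(\|\D\|)^2\big)|x|^2.
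\end{equation}
\end{theorem}

\begin{theorem}\label{sharp}
Let $T>0$, and let $\omega$ be a concave modulus for which \eqref{O} fails. There is a problem with $H=U=\ell^2$ of the form
\begin{equation}\label{det}
\dot X=B(s)u,\qquad J=\int_t^T|u|^2ds+\ip{G(t)X(T)}{X(T)},
\end{equation}
with $B$ norm continuous, $\frac12I\le G(t)\le\frac32I$ and $\|G(t)-G(t')\|\le\omega(|t-t'|)$, for which \eqref{lyap}--\eqref{gain} has no solution on $[0,T]$ and no closed-loop equilibrium strategy exists.

There is also a sequence of finite-dimensional problems \eqref{det}, with the same bounds on $G$ and a common bound on $B$, whose solutions exist on $[0,T]$ and satisfy $\sup_s\|\G(s,s)\|\to\infty$.
\end{theorem}

Three special cases illustrate these statements.

\emph{Case 1. Monotone weights.} For $H=\R^n$, $U=\R^m$, $\cA=0$ and $\bw^1=0$, Theorem \ref{main} is \cite[Theorem 4.5]{Yong}, supplemented by the rates \eqref{rate} and \eqref{rate2}.

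\emph{Case 2. H\"older weights.} For $\omega(r)=r^\alpha$, condition \eqref{O} holds exactly when $\alpha>1/2$; at $\alpha=1/2$ one has $\Omega_j=j+2$. So the exponent in (H3)$'$(b) cannot be lowered to $1/2$.

\emph{Case 3. The borderline.} Let $\omega(r)=r^{1/2}(\log\frac1r)^{-\gamma}$ for small $r$. If $\gamma<1$, then $\Omega_j$ is of order $j^{1-\gamma}$. Equilibria therefore exist for all data of this regularity satisfying (H1)--(H2) exactly when $\gamma\ge1/2$. In particular, the Young-type condition $\int_0^1\omega(r)r^{-3/2}dr<\infty$, which requires $\gamma>1$, is not necessary.

\section{Solvability of the Riccati Equation System.}

Fix $\Th$ of class $\cC$ on $[a,T]$. For any $\bv=(Q,\h Q,R,\h R,G,\h G)\in\mathbb W$, let $(\G_\bv,\h\G_\bv)$ solve \eqref{lyap} with the weights $\bv$. Thus $\G(s,t)=\G_{\bw(t)}(s)$, and similarly for $\h\G$. Let $(X,u)$ solve \eqref{closed} with $X(s)=x$, and write $X^\circ=X-\E X$, $u^\circ=u-\E u$. Proposition \ref{ito} gives
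\begin{equation}\label{rep}
\begin{aligned}
\ip{\G_\bv(s)x}{x}&=\E\Big\{\int_s^T\big[\ip{QX}{X}+\ip{Ru}{u}\big]dr+\ip{GX(T)}{X(T)}\Big\},\\
\ip{\h\G_\bv(s)x}{x}&=\E\Big\{\int_s^T\big[\ip{QX^\circ}{X^\circ}+\ip{Ru^\circ}{u^\circ}+\ip{\h Q\E X}{\E X}+\ip{\h R\E u}{\E u}\big]dr\\
&\qquad\quad+\ip{GX^\circ(T)}{X^\circ(T)}+\ip{\h G\E X(T)}{\E X(T)}\Big\}.
\end{aligned}
\end{equation}
So $\G_\bv$ and $\h\G_\bv$ are linear and order preserving in $\bv$. For the sextuple $\mathbf1$ of identity operators they coincide, and we set
\[
\Pi=\G_{\mathbf1}=\h\G_{\mathbf1},\qquad\lambda(s)=\|\Pi(s)\|.
\]
The function $\lambda$ is bounded and lower semicontinuous. From $-\|\bv\|\mathbf1\le\bv\le\|\bv\|\mathbf1$ we obtain
\begin{equation}\label{upper}
\pm\G_\bv\le\|\bv\|\Pi,\qquad\pm\h\G_\bv\le\|\bv\|\Pi.
\end{equation}
For $\bv=\bw(t)$, both expressions in \eqref{rep} are at least $\delta\E\int_s^T|u|^2dr$. Regarding $u$ as an open-loop input, we also have $\sup_r\E|X(r)|^2\le K(|x|^2+\E\int_s^T|u|^2dr)$. Hence
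\begin{equation}\label{lower}
\G,\h\G\ge0,\qquad\Pi(s)\le K\big(I+\G(s,t)\big),\qquad\Pi(s)\le K\big(I+\h\G(s,t)\big),
\end{equation}
with $K$ independent of $\Th$.

By \eqref{upper}, $\G$ and $\h\G$ are norm continuous in $t$, uniformly in $s$. The right side of \eqref{gain} therefore defines a function $\Phi(\Th)$ of class $\cC$, and
\begin{equation}\label{gainbound}
\|\Phi(\Th)(s)\|\le K\lambda(s).
\end{equation}

\begin{lemma}\label{local}
Let {\rm(H1)--(H2)} hold. There is at most one solution on each $[a,T]$. Moreover, there is $K_1\ge1$ with the following property. For each $\Lambda\ge1$ there is $\kappa>0$ such that any solution on $[a,T]$ with $\lambda\le\Lambda$ extends to $[(a-\kappa)^+,T]$ with $\lambda\le K_1\Lambda$. Here $a=T$ is allowed.
\end{lemma}

\begin{proof}
Let $\Th_1,\Th_2$ be bounded by $\ell$. Subtract the corresponding equations \eqref{lyap} and use Gronwall's inequality. Since the inverse in \eqref{gain} is bounded by $1/\delta$, we get
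\[
\|\Phi(\Th_1)(s)-\Phi(\Th_2)(s)\|\le K(\ell)\int_s^T\|\Th_1(r)-\Th_2(r)\|dr.
\]
This proves uniqueness.

Put $K_1=1+\sup_{s\le T}\|e^{s\cA}\|^2$ and $\ell=KK_1\Lambda$, with $K$ from \eqref{gainbound}. Consider the extensions of the given solution to $[(a-\kappa)^+,T]$ that are of class $\cC$ and bounded by $\ell$. They form a nonempty complete metric space. On the added interval, the equation for $\Pi$ gives $\lambda\le(K_1-1)\Lambda+\kappa K(\ell)$, which is at most $K_1\Lambda$ for small $\kappa$. So $\Phi$ maps this space into itself. After reducing $\kappa$ in terms of $\ell$ alone, it is a contraction.
\end{proof}

The next result is the a priori estimate that takes the place of the comparison argument of \cite{Yong}.

\begin{proposition}\label{window}
Let {\rm(H1)}, {\rm(H2)} and {\rm(H3)$'$} hold. There are $c>0$ and $K_2\ge1$ with the following property. For $\Lambda\ge2$, put
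\[
h(\Lambda)=c\,\Omega_L^{-2},\quad L=\lceil8\log_2\Lambda\rceil,\quad\text{in case {\rm(a)}},\qquad h(\Lambda)=c\quad\text{in case {\rm(b)}}.
\]
If $\Th$ is a solution on $[a,T]$ with $\lambda\le\Lambda$, and $a<b\le T$ with $b-a\le h(\Lambda)$, then
\begin{equation}\label{win}
\lambda(a)\le K_2\Big(1+\lambda(b)+\int_a^b\lambda(s)ds\Big).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1. A space of deterministic trajectories.} Let $Z=H\times L^2(a,b;U)$. With $z=(x,v)\in Z$ associate
\[
\dot y=(\cA+\h A)y+\h Bv,\quad y(a)=x,\qquad\zeta=\h Cy+\h Dv,\qquad w=v+\Th y.
\]
Then
\begin{equation}\label{open}
\sup_s|y(s)|^2+\int_a^b|\zeta|^2ds\le K\Big(|x|^2+\int_a^b|v|^2ds\Big).
\end{equation}
For $\bv\in\mathbb W$ define the quadratic form
\[
q_\bv(z)=\int_a^b\big[\ip{\h Qy}{y}+\ip{\h Rv}{v}+\ip{\G_\bv\zeta}{\zeta}\big]ds+\ip{\h\G_\bv(b)y(b)}{y(b)}.
\]
It is linear and order preserving in $\bv$. We give $Z$ the Hilbert norm $\|z\|^2=|x|^2+q_{\bw(a)}(z)$. Since $q_{\bw(a)}(z)\ge\delta\int_a^b|v|^2ds$, estimates \eqref{lower} and \eqref{open} give $q_{\mathbf1}(z)\le K_0\|z\|^2$. Thus
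\begin{equation}\label{rel}
|q_\bv(z)|\le K_0\|\bv\|\,\|z\|^2,\qquad\bv\in\mathbb W.
\end{equation}
It is essential that $K_0$ depends neither on $\Th$ nor on $\Lambda$.

Applying Proposition \ref{ito}(i) to $\ip{\h\G(\cdot,t)y}{y}$, we find
\begin{equation}\label{square}
q_{\bw(t)}(z)=\ip{\h\G(a,t)x}{x}+\int_a^b\big[\ip{(\h R+\h D^*\G\h D)(s,t)w}{w}+2\ip{F(s,t)y}{w}\big]ds,
\end{equation}
where
\[
F(s,t)=\h B^*\h\G(s,t)+\h D^*\G(s,t)\h C-\big[\h R(s,t)+\h D^*\G(s,t)\h D\big]\Th(s).
\]
Equation \eqref{gain} says that $F(s,s)=0$. By \eqref{gainbound}, $\|\Th\|\le K\Lambda$. So \eqref{upper}, applied to $\bw(t)-\bw(s)$, yields
\begin{equation}\label{F}
\|F(s,t)\|\le K\Lambda^2\omega_*(|s-t|).
\end{equation}

\emph{Step 2. An almost orthogonal chain.} Fix $x\in H$ and an integer $J\ge0$. Let $h=b-a$, $n=2^J$, $\eta=h/n$ and $s_k=a+k\eta$. Let $z_k=(x,v_k)$ be the trajectory that uses the control $0$ on $[a,s_k]$ and the feedback $-\Th y$ on $[s_k,b]$. Denote its state by $y_k$.

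The uncontrolled state satisfies $|y_n|\le K|x|$. After $s_k$, the control $v_k$ is the mean of the control in \eqref{closed} started from $y_n(s_k)$. Hence
\[
\int_a^b|v_k|^2ds\le\ip{\Pi(s_k)y_n(s_k)}{y_n(s_k)}\le K\Lambda|x|^2,
\]
and $|y_k|\le K\Lambda^{1/2}|x|$ by \eqref{open}.

Define $P_k\in\mathbb S(Z)$ as the operator of the form $z\mapsto|y(a)|^2+q_{\bw(s_k)}(z)$. The $w$-component of $z_i$ is $\Th y_n1_{[a,s_i]}$. The state of $z_{k+1}-z_k$ vanishes on $[a,s_k]$, and its $w$-component is $\Th y_n1_{[s_k,s_{k+1}]}$. So the polarized form of \eqref{square} gives, for $i\le k$,
\[
\ip{P_kz_i}{z_{k+1}-z_k}=\int_{s_k}^{s_{k+1}}\ip{F(s,s_k)y_i(s)}{\Th(s)y_n(s)}ds.
\]
In view of \eqref{F}, condition \eqref{orth} holds with
\begin{equation}\label{rho}
\rho^2=Kh\Lambda^4\omega_*(\eta)|x|^2.
\end{equation}

In case (a), put $\bw^0=0$ and $\bw^1=\bw$. In both cases, let $M_k-I$ and $V_k$ be the operators of the forms $q_{\bw^0(s_k)-\bw^0(a)}$ and $q_{\bw^1(s_k)-\bw^1(a)}$. Then $P_k=M_k+V_k$, and $M_k$ is nondecreasing. By \eqref{rel} we may take
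\[
\mu^2=K_0\|\bw^0(b)-\bw^0(a)\|,\qquad\e_j=K_0\,\omega(h2^{-j}),
\]
where in case (b) $\omega(r)=Kr^\alpha$ is the modulus of $\bw^1$.

\emph{Step 3. The choice of $c$ and $J$.} We arrange that \eqref{sigma} holds and $\rho^2\le K|x|^2$.

In case (a), $\mu=0$. Take $c\le1$, choose $l\ge0$ with $2^{-l-1}<h\le2^{-l}$, and let $J=(L-l)^+$. If $l\le L$, then
\[
\sigma\le K_0\sum_{j=0}^{L-l}2^{j/2}\omega(2^{-l-j})\le K_0\sqrt{2h}\,\Omega_L\le K_0\sqrt{2c}.
\]
If $l>L$, then $\sigma\le K_0\omega(c)$. So \eqref{sigma} holds once $c$ is small. In either event $\eta\le2^{-L}$, whence $\omega_*(\eta)\le2^{-L/2}\Omega_L\le\Lambda^{-4}\Omega_L$. Since $h\Omega_L\le1$, \eqref{rho} gives $\rho^2\le K|x|^2$.

In case (b), choose $c$ so small that $\mu\le1/8$ and $1+8\mu\le2^{(\alpha-1/2)/2}$. Then
\[
\sigma\le Kc^\alpha\sum_{j\ge0}2^{-j(\alpha-1/2)/2}
\]
for every $J$, and a further reduction of $c$ gives \eqref{sigma}. Now take $J$ so large that $\rho^2\le|x|^2$.

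\emph{Step 4. Conclusion.} Lemma \ref{chain} gives $\|z_0\|^2\le8\|z_n\|^2+K|x|^2$. By \eqref{square} and \eqref{lower},
\[
\|z_0\|^2=|x|^2+\ip{\h\G(a,a)x}{x}\ge K^{-1}\ip{\Pi(a)x}{x}.
\]
Since $z_n$ uses the zero control, \eqref{upper} gives $\|z_n\|^2\le K(1+\lambda(b)+\int_a^b\lambda\,ds)|x|^2$. This proves \eqref{win}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Put
\[
\Lambda_i=2(2K_2e^{K_2T})^i,\qquad b_0=T,\qquad b_{i+1}=\big(b_i-h(K_1\Lambda_{i+1})\big)^+.
\]
We claim that there is a solution on $[b_i,T]$ with $\lambda\le\Lambda_i$. For $i=0$, $\Th(T)$ is given by \eqref{gain} and $\lambda(T)=1$.

Assume the claim for $i$. Suppose the solution has been continued to $[a,T]$, where $b_{i+1}<a\le b_i$, with $\lambda\le\Lambda_{i+1}$. Lemma \ref{local} continues it to $a'=\max\{a-\kappa,b_{i+1}\}$ with $\lambda\le K_1\Lambda_{i+1}$, where $\kappa$ depends on $\Lambda_{i+1}$ but not on $a$. Proposition \ref{window} applies on $[s,b_i]$ for each $s\in[a',b_i)$. By Gronwall's inequality,
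\[
\lambda(s)\le K_2(1+\Lambda_i)e^{K_2T}\le\Lambda_{i+1}.
\]
The bound is thus restored, and finitely many repetitions reach $b_{i+1}$. The claim follows.

It remains to see that $\sum_ih(K_1\Lambda_{i+1})=\infty$. This is clear in case (b). In case (a), the $i$-th term is at least $c\,\Omega_{p(i+1)}^{-2}$ for a fixed integer $p$. As $\Omega_j$ is nondecreasing, the series diverges by \eqref{O}. Hence $b_i=0$ for some $i\le K$, and $\lambda\le K$ on $[0,T]$. Now use \eqref{upper}, \eqref{lower} and the uniqueness in Lemma \ref{local}.
\end{proof}

\section{Multi-Person Differential Games.}

This section proves Theorem \ref{main}(ii), using only (H1)--(H2). The construction is that of \cite[Section 5]{Yong}, written in mild form.

Fix $\D$. Let $\cL^0_\Psi(P)$ be defined like $\cL_\Psi(P,P)$, with $A,B,C,D$ in place of the hatted coefficients. A subscript $k$ on a weight means evaluation at $t=t_k$. On $[t_j,t_{j+1}]$, consider for all $k\le j$ the equations
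\begin{equation}\label{dlyap}
\left\{\begin{aligned}
&\partial\wt\G_k+\cL^0_{\Psi^\D}(\wt\G_k)+Q_k+(\Psi^\D)^*R_k\Psi^\D=0,\\
&\partial\G_k+\cL_{\Th^\D}(\G_k,\wt\G_k)+Q_k+(\Th^\D)^*R_k\Th^\D=0,\\
&\partial\h\G_k+\cL_{\Th^\D}(\h\G_k,\wt\G_k)+\h Q_k+(\Th^\D)^*\h R_k\Th^\D=0,
\end{aligned}\right.
\end{equation}
where
\begin{equation}\label{dgain}
\begin{aligned}
\Psi^\D&=(R_j+D^*\wt\G_jD)^{-1}(B^*\wt\G_j+D^*\wt\G_jC),\\
\Th^\D&=(\h R_j+\h D^*\wt\G_j\h D)^{-1}(\h B^*\h\G_j+\h D^*\wt\G_j\h C).
\end{aligned}
\end{equation}
The functions $\G_k$ and $\h\G_k$ are continued across the partition points from $\G_k(T)=G_k$ and $\h\G_k(T)=\h G_k$. The function $\wt\G_k$ is restarted at each right endpoint from $\wt\G_k(t_{j+1}-)=\G_k(t_{j+1})$.

We solve these equations backward in $j$. For given gains they are linear, with nonnegative solutions. For $k=j$, the first and then the third equation become ordinary Riccati equations. The contraction argument of Lemma \ref{local} solves them locally. Completing the square in Proposition \ref{ito}(i) shows that
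\begin{equation}\label{zero}
\wt\G_j\ \text{and}\ \h\G_j\ \text{do not exceed the solutions of their equations with zero gains}.
\end{equation}
So they exist on all of $[t_j,t_{j+1}]$. This determines the gains there, and the remaining equations are linear.

Let player $k$ use an arbitrary control, and let the later players follow \eqref{dgain}. On $[t_j,t_{j+1}]$ write $\bar X=\E_{t_j}[X]$ and $X^\circ=X-\bar X$, and similarly for $u$. Then
\begin{equation}\label{split}
\begin{aligned}
d\bar X&=(\cA\bar X+\h A\bar X+\h B\bar u)ds,\\
dX^\circ&=(\cA X^\circ+AX^\circ+Bu^\circ)ds+(CX^\circ+Du^\circ+\h C\bar X+\h D\bar u)dW.
\end{aligned}
\end{equation}
For $j>k$, consider
\[
\E_{t_k}\big[\ip{\wt\G_kX^\circ}{X^\circ}+\ip{\G_k\bar X}{\bar X}\big]+\ip{(\h\G_k-\G_k)\E_{t_k}[X]}{\E_{t_k}[X]}.
\]
By Proposition \ref{ito}(i) and \eqref{dlyap}, its decrease over $[t_j,t_{j+1}]$ is the running cost of player $k$ on that interval. Mixed terms drop out because $\E_{t_j}[X^\circ]=0$. At both endpoints it equals
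\[
\E_{t_k}\ip{\G_kX}{X}+\ip{(\h\G_k-\G_k)\E_{t_k}[X]}{\E_{t_k}[X]}.
\]
Summing over $j>k$, we see that this last expression at $t_{k+1}$ is her continuation cost. On her own interval, apply Proposition \ref{ito}(i) to $\ip{\wt\G_kX^\circ}{X^\circ}+\ip{\h\G_k\bar X}{\bar X}$ and use \eqref{dgain}. The result is
\[
\begin{aligned}
J(t_k;X,u)=\ip{\h\G_k(t_k)\xi}{\xi}+\E_{t_k}\int_{t_k}^{t_{k+1}}\Big[&\big|(R_k+D^*\wt\G_kD)^{1/2}(u^\circ+\Psi^\D X^\circ)\big|^2\\
&+\big|(\h R_k+\h D^*\wt\G_k\h D)^{1/2}(\bar u+\Th^\D\bar X)\big|^2\Big]ds.
\end{aligned}
\]
Thus the prescribed control is her unique optimal control. By backward induction, every closed-loop $\D$-equilibrium strategy generates these same pairs. This proves Theorem \ref{main}(ii).

\section{Convergence.}

\begin{proof}[Proof of Theorem \ref{main}(iii)]
Let $\varpi=\|\D\|+\omega_*(\|\D\|)$. For $s$ in the $j$-th subinterval, put
\[
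e(s)=\max_{k\le j}\big\{\|\wt\G_k(s)-\G(s,t_k)\|+\|\G_k(s)-\G(s,t_k)\|+\|\h\G_k(s)-\h\G(s,t_k)\|\big\}.
\]
Then $e(T)=0$. Suppose that $e\le1$ on $[t_{j+1},T]$.

By part (i), $\G_k(t_{i+1})$ and $\h\G_k(t_{i+1})$ are bounded by $K$ for $i\ge j$ and $k\le i$. By \eqref{zero}, so are the gains on each $[t_i,t_{i+1}]$, and hence all solutions of \eqref{dlyap} on $[t_j,T]$. These bounds do not depend on $j$ or $\D$.

On $[t_i,t_{i+1}]$, the functions $\wt\G_k$ and $\G_k$ have the same terminal value, the same semigroup and bounded forcing terms. So $\|\wt\G_k-\G_k\|\le K\|\D\|$. By \eqref{upper}, replacing $t_i$ by $s$ in the second argument of $\G$ or $\h\G$ changes it by at most $K\varpi$. Comparing \eqref{dgain} with \eqref{gain} and \eqref{psi}, we get
\begin{equation}\label{gdiff}
\|\Psi^\D(s)-\Psi(s)\|+\|\Th^\D(s)-\Th(s)\|\le K(e(s)+\varpi).
\end{equation}
Now subtract \eqref{lyap} with $t=t_k$ from the last two equations of \eqref{dlyap}, in mild form on $[s,T]$. This gives
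\[
e(s)\le K\varpi+K\int_s^Te(r)dr,\qquad s\in[t_j,T].
\]
Hence $e\le K_3\varpi$ on $[t_j,T]$, with $K_3$ independent of $j$. If $K_3\varpi\le1$, backward induction continues to $j=0$. Together with \eqref{gdiff}, this proves \eqref{rate}.

The formula for the cost of \eqref{closed} is \eqref{rep}, conditioned on $\mathcal F_t$. Finally, the gains are bounded, so $\sup_s\E|X^\D(s)|^2\le K|x|^2$. By \eqref{split}, $\E|X^\circ(s)|^2\le K\|\D\||x|^2$. The pair $(X^\D,u^\D)$ satisfies \eqref{closed} with $\Th^\D$ in place of $\Th$, up to terms bounded by $K|X^\circ|$ in the drift, the diffusion and the control. Gronwall's inequality and \eqref{rate} give \eqref{rate2}.
\end{proof}

Neither term in \eqref{rate} or \eqref{rate2} can be improved, even for $H=U=\R$.

\begin{example}
Let $\bar C=R=G=1$, with all other data zero. For the uniform partition,
\[
X^\D(T)=x\prod_k\big(1+W(t_{k+1})-W(t_k)\big),\qquad X^*(T)=xe^{W(T)-T/2}.
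\]
Both $\h\G(0,0)-\h\G_0(0)$ and $x^{-2}\E|X^\D(T)-X^*(T)|^2$ equal $e^T-(1+T/N)^N$, which is of exact order $\|\D\|$.

Next let $B=R=1$ and $G(t)=1+\omega(T-t)$ for a concave modulus $\omega$ satisfying \eqref{O}, with all other data zero. Then $\omega_*=\omega$ on $[0,T]$. For the uniform partition, $\Th^\D(T)-\Th(T)=\omega(\|\D\|)$. If $\omega(r)/r\to\infty$ as $r\to0$, then $|u^\D(T)-u^*(T)|$ cannot be $o(\omega(\|\D\|))$ together with $|X^\D(T)-X^*(T)|$, because $X^*(T)\ne0$ for $x\ne0$.
\end{example}

\section{Necessity of the Condition on the Modulus.}

Throughout this section $\omega$ is a concave modulus with $\sum_j\Omega_j^{-2}<\infty$, and $K$ depends only on $\omega$. Example 1.1 uses a single time scale. To reach the borderline, we let all scales between the length of a window and $2^{-L}$ act in the same direction.

\begin{lemma}\label{path}
Let $\Omega_L\ge2$. There are a number $h\le K\Omega_L^{-2}$, disjoint closed intervals $I_1<\dots<I_N$ in $[0,h]$, each of length $2^{-L-1}$, and a Lipschitz map $\nu:[0,h]\to\R^N$ such that $\nu(0)=\nu(h)=0$, $\nu$ is constant on each $I_k$, and
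\[
|\nu(t)-\nu(t')|\le\tfrac12\omega(|t-t'|),\qquad\sum_{k=1}^N\nu_k(I_k)^2\ge112.
\]
\end{lemma}

\begin{proof}
Put $\omega_j=\omega(2^{-j})$, $a_j=2^{j/2}\omega_j$, $\eta=2^{-L}$ and $\Omega_{-1}=1$. Let $l\ge0$ be the largest integer with $\Omega_{l-1}\le\Omega_L/2$. Then $l\le L$ and $\sum_{j=l}^La_j\ge\Omega_L/2$. Also $\Omega_L/2<\Omega_l\le K2^{l/2}$, so
\begin{equation}\label{l}
\eta\le2^{-l}\le K\Omega_L^{-2}.
\end{equation}

Let $\mathcal J$ consist of the integers $j\in[l,L]$ such that $a_i\le2^{|i-j|/4}a_j$ for all $i\in[l,L]$. Given $i\in[l,L]$, any $j\in[l,L]$ maximizing $2^{-|i-j|/4}a_j$ lies in $\mathcal J$, by the triangle inequality, and satisfies $a_i\le2^{-|i-j|/4}a_j$. Since $\sum_{p\ge0}2^{-p/4}<7$, it follows that
\begin{equation}\label{mass}
\sum_{j\in\mathcal J}a_j\ge\Omega_L/28.
\end{equation}
For $j<j'$ in $\mathcal J$ we have
\[
\omega_{j'}\le2^{-(j'-j)/4}\omega_j,\qquad2^j\omega_j\le2^{-(j'-j)/4}2^{j'}\omega_{j'}.
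\]
Moreover, $\omega_j\le\omega(r)$ if $2^{-j}\le r$, and by concavity $2^jr\omega_j\le\omega(r)$ if $2^{-j}>r$. Summing two geometric series gives
\begin{equation}\label{geo}
\sum_{j\in\mathcal J}\omega_j\min\{1,2^jr\}\le14\,\omega(r).
\end{equation}

For an integer $N$ to be chosen, define
\[
\phi_k(t)=\sqrt\eta\sum_{j\in\mathcal J}a_j\big(1-2^j|t-k\eta|\big)^+,\qquad1\le k\le N,\quad t\in\R.
\]
At a given $t$, the $j$-th summand is nonzero for at most $2^{L-j+1}$ values of $k$. Its contribution to $|\phi(t)-\phi(t')|$ is therefore at most $2\omega_j\min\{1,2^j|t-t'|\}$. By \eqref{geo}, $\phi$ has modulus $28\omega$.

Let $\chi$ be the continuous function equal to $k\eta$ on $I_k=[k\eta,k\eta+\eta/2]$ for every $k\in\mathbb Z$, and affine in between. It is $2$-Lipschitz, and $t-\eta/2\le\chi(t)\le t$. Put $\nu=\phi\circ\chi/112$. Since $\omega(2r)\le2\omega(r)$, the map $\nu$ has modulus $\omega/2$. By \eqref{mass},
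\[
\sum_{k=1}^N\nu_k(I_k)^2\ge N\eta\Big(\frac{\Omega_L}{28\cdot112}\Big)^2.
\]
Take the least $N$ making the right side at least $112$. The map $\nu$ vanishes at the ends of the interval $[\eta-2^{-l},(N+\frac12)\eta+2^{-l}]$, which contains $I_1,\dots,I_N$. By \eqref{l}, this interval has length at most $K\Omega_L^{-2}$. Translate it to start at $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
For problem \eqref{det} we have $\h\G=\G$, and \eqref{gain} reads $\Th(s)=B(s)^*\G(s,s)$.

Apply Lemma \ref{path} with $L=L_0+g$, $g=0,1,2,\dots$, obtaining lengths $h_g$ and integers $N_g$. Since $\sum_j\Omega_j^{-2}<\infty$, we can fix $L_0$ so large that $\Omega_{L_0}\ge2$, $\sum_gh_g\le T$ and $\omega(h_g)\le1$ for all $g$. Put
\[
\tau_0=T,\qquad\tau_{g+1}=\tau_g-h_g,\qquad\tau=\lim_g\tau_g.
\]
We define $B$ and $G$ successively on the windows $[\tau_{g+1},\tau_g]$, with $B(\tau_g)=0$ and $G(\tau_g)=I$. On each $[\tau_g,T]$, $B$ will be continuous and $G$ Lipschitz. So Theorem \ref{main} will give a unique solution there, and it depends only on the data on $[\tau_g,T]$.

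The induction hypothesis is the existence of an infinite orthonormal family $\mathcal E_g\subset H$ with the following property. The closed-loop trajectories starting at time $\tau_g$ from the vectors of $\mathcal E_g$ have mutually orthogonal terminal states, each of squared norm $\pi_g$. Their controls are mutually orthogonal in $L^2(\tau_g,T;U)$, each of squared norm $\lambda_g-\pi_g$. Moreover,
\begin{equation}\label{ind}
\lambda_g\ge8^g,\qquad1\le\frac{\lambda_g}{\pi_g}\le\prod_{p<g}(1+2^{-p-2})<2.
\end{equation}
For $g=0$, take an orthonormal basis and $\lambda_0=\pi_0=1$.

\emph{Step 1. The data on the next window.} Write $N=N_g$, and translate $\nu$ and the intervals $I_k$ to $[\tau_{g+1},\tau_g]$. Label the vectors of $\mathcal E_g$ as $e^{i,k}$, with $i\in\mathbb N$ and $0\le k\le N$. Let $\xi^{i,k}$ be the corresponding terminal states, normalized to length one. For $t$ in the window, put
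\[
G(t)=I+\sum_i\sum_{k=1}^N\nu_k(t)\big(\xi^{i,0}\otimes\xi^{i,k}+\xi^{i,k}\otimes\xi^{i,0}\big).
\]
Then $\|G(t)-G(t')\|=|\nu(t)-\nu(t')|$ and $\|G(t)-I\|\le\omega(h_g)/2\le1/2$.

Let $\kappa=2^{g+2}$. Let $b\ge0$ vanish outside the $I_k$, and let $b^2$ be the tent function on each $I_k$ with $\int_{I_k}b^2ds=\kappa/\lambda_g$. For $u=(u^i)\in\ell^2$, set
\[
B(s)u=b(s)\sum_iu^ie^{i,k},\qquad s\in I_k,
\]
and $B(s)=0$ elsewhere in the window. By \eqref{ind},
\begin{equation}\label{B}
\|B(s)\|^2\le2^{L_0+g+2}\kappa/\lambda_g\le2^{L_0+4-g}.
\end{equation}

\emph{Step 2. The equilibrium on this window.} Let $H_g$ be the closed span of $\mathcal E_g$. For $x=\sum x^{i,k}e^{i,k}\in H_g$ and $t$ in the window, the induction hypothesis gives
\begin{equation}\label{term}
\ip{\G(\tau_g,t)x}{x}=\lambda_g|x|^2+2\pi_g\sum_i\sum_{k=1}^N\nu_k(t)x^{i,0}x^{i,k}.
\end{equation}
On the window, the range of $B$ lies in $H_g$, so $H_g$ is invariant under every feedback. The restriction of $\Th$ to $H_g$ therefore solves the Riccati system for the problem with state space $H_g$, horizon $\tau_g$ and terminal cost \eqref{term}. By Lemma \ref{local}, we can identify it by exhibiting one solution of that system.

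Put $\gamma_k=\pi_g\nu_k(I_k)/\lambda_g$. For $s\in I_k$, define
\begin{equation}\label{explicit}
p(s)=\Big(\frac1{\lambda_g}+\int_s^{\max I_k}b^2dr\Big)^{-1},\qquad(\Th(s)x)^i=b(s)p(s)\big(x^{i,k}+\gamma_kx^{i,0}\big),
\end{equation}
and let $\Th=0$ elsewhere in the window. Under this feedback, $x^{i,0}$ stays constant. The coordinate $x^{i,k}$ moves only during $I_k$, and it influences no other coordinate.

Since $\dot p=b^2p^2$, the product $p\,(X^{i,k}+\gamma_kx^{i,0})$ is constant on $I_k$. Starting from $(s,x)$ with $s\in I_k$, we therefore have
\[
\int_s^{\max I_k}|u^i|^2dr+\lambda_g\big(X^{i,k}(\tau_g)+\gamma_kx^{i,0}\big)^2=p(s)\big(x^{i,k}+\gamma_kx^{i,0}\big)^2.
\]
By \eqref{term}, the cost evaluated at $t=s$ is the sum of these quantities over $i$, plus terms that do not involve the $x^{i,k}$. Differentiating in $x^{i,k}$ shows that $B(s)^*\G(s,s)x=\Th(s)x$. So \eqref{explicit} is the solution on $H_g$.

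\emph{Step 3. Growth of the cost.} Start from $e^{i,0}$ at time $\tau_{g+1}$. On $I_k$ only the $i$-th component of the control is nonzero, and it equals $-b\lambda_g\gamma_k/(1+\kappa)$. Hence
\[
X(\tau_g)=e^{i,0}-\frac\kappa{1+\kappa}\sum_{k=1}^N\gamma_ke^{i,k},\qquad\int_{\tau_{g+1}}^{\tau_g}|u|^2ds=\frac{\lambda_g\vartheta}\kappa,
\]
where
\[
\vartheta=\Big(\frac\kappa{1+\kappa}\Big)^2\sum_{k=1}^N\gamma_k^2\ge\frac1{16}\sum_{k=1}^N\nu_k(I_k)^2\ge7.
\]
Different values of $i$ use different control components on the window, and disjoint parts of $\mathcal E_g$ afterwards. So $\mathcal E_{g+1}=\{e^{i,0}:i\in\mathbb N\}$ has the required orthogonality, with
\[
\pi_{g+1}=\pi_g(1+\vartheta),\qquad\lambda_{g+1}=\lambda_g(1+\vartheta+\vartheta/\kappa).
\]
This gives \eqref{ind} for $g+1$ and completes the induction.

\emph{Step 4. Nonexistence.} Put $B=0$ and $G=I$ on $[0,\tau]$. By \eqref{B}, $B$ is norm continuous on $[0,T]$. Within a window, $G$ has modulus $\omega/2$, and it equals $I$ at the ends of each window. Hence it has modulus $\omega$ on $[0,T]$.

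By uniqueness, a solution on $[0,T]$ would agree on each $[\tau_g,T]$ with the one found above. It would satisfy
\[
\|\G(\tau_g,\tau_g)\|\ge\lambda_g\ge8^g\qquad\text{for all }g.
\]
This is impossible, since a bounded gain produces a bounded $\G$.

Suppose a closed-loop equilibrium strategy existed. Then the approximating $\D$-equilibrium strategies would be uniformly bounded for small $\|\D\|$. Every player's equilibrium cost would be at most $K'|\xi|^2$, with $K'$ independent of the player and of $\D$. Take partitions containing $\tau_g$, and apply Theorem \ref{main} on $[\tau_g,T]$. The cost of the player starting at $\tau_g$ from a vector of $\mathcal E_g$ tends to $\lambda_g$. Thus $8^g\le K'$ for every $g$, a contradiction.

\emph{Step 5. Finite dimensions.} Given $g_0$, take $H=U=\R^d$ with $d=\prod_{g<g_0}(N_g+1)$. The integers $N_g$ depend only on $\omega$ and $L_0$. Carry out Steps 1--3 for $g<g_0$ with finite families $\mathcal E_g$, letting $B$ annihilate the unused control coordinates. Set $B=0$ and $G=I$ on $[0,\tau_{g_0}]$. The weight $G$ is Lipschitz, so the solution exists on $[0,T]$. The bounds on $G$ and the bound \eqref{B} do not depend on $g_0$, whereas $\|\G(\tau_{g_0},\tau_{g_0})\|\ge8^{g_0}$.
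\end{proof}

\end{document}
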